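# Nearly Minimax Uniform-PAC Learning without Resets When $Q^*$ and $V^*$ Are Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that learns a discounted MDP along one infinite trajectory, with no resets and no simulator. The state space is countable, the action set is finite, and both optimal value functions $Q^*$ and $V^*$ are exactly linear in $d$-dimensional features that are known at every state. Nothing else is assumed about the transitions. We give an algorithm, UPAC-IV, whose policy is more than $\epsilon$ suboptimal at only $\widetilde O\big(d^2/((1-\gamma)^3\epsilon^2)\big)$ time steps, with high probability and for all $\epsilon\in(0,1]$ at once. A lower bound, which uses exponentially many actions, matches this up to logarithmic factors when $\gamma\ge1/2$, $d\ge3$, $\epsilon\le1/256$ and the failure probability is a small constant. The same bounds hold for linear kernel MDPs, which answers in this range a question of Chen, He and Gu (2022). The main tool is an instrumental-variable confidence set whose determinant records the learner's own Bellman errors. The guarantees are statistical: the algorithm does not run in polynomial time.

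## 1. Introduction

In an infinite-horizon discounted Markov decision process (MDP), the agent cannot restart and may never see the same state twice. Its performance is measured by the sample complexity of exploration (Kakade, 2003), which counts the time steps at which its policy is more than $\epsilon$ from optimal. A uniform-PAC guarantee (Dann et al., 2017) bounds this count for every $\epsilon$ simultaneously. It therefore yields both a regret bound and convergence to optimal behavior.

Chen et al. (2022) asked whether such guarantees are possible with linear function approximation. Write $H=1/(1-\gamma)$. For linear kernel MDPs, in which the whole transition kernel is linear in $d$ unknown parameters, they proved the bound $\widetilde O\big((d^2H^4+H^6)/\epsilon^2\big)$ and left the minimax rate open.

A linear model of the entire environment is a strong requirement, and one would prefer to model only the optimal values. Linearity of $Q^*$ alone is not enough for polynomial sample complexity (Weisz et al., 2021; Wang et al., 2021). If $V^*$ is linear too, Du et al. (2021) showed that episodic learning is tractable. Their method evaluates each candidate by running it for many episodes from the same initial distribution, which is impossible on a single trajectory. This leads to the question we study:

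*If only the optimal value functions are linear, can an agent learn without resets, and is this harder than learning with a linear model of the transitions?*

We show that it can, and that for small $\epsilon$ the two problems have the same minimax rate up to logarithmic factors. Our results assume countably many states, finitely many actions and globally known features.

- We propose UPAC-IV and prove that its uniform-PAC sample complexity is $\widetilde O\big(d(d+\log(1/\delta))H^3/\epsilon^2\big)$ for $\epsilon\le1$ whenever $Q^*$ and $V^*$ are linear. For constant $\delta$, its regret over $T$ steps is $\widetilde O(dH^{3/2}\sqrt T+d^2H^3)$. We know of no earlier single-trajectory guarantee for this model.
- The same proof covers linear kernel MDPs. It removes the $H^6$ term from the bound of Chen et al. (2022) and, for $\epsilon\le1$, a factor $H$ from the other term.
- For $\gamma\ge1/2$ and $d\ge3$, we prove lower bounds $\Omega(d^2H^3/\epsilon^2)$ for small $\epsilon$ and $\Omega(dH^{3/2}\sqrt T)$ for large $T$. They use one family of MDPs that belongs to both models.

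The difficulty is that the Bellman equation gives a regression with noisy covariates. A transition reveals a vector $\mathbf x_t$ such that $\langle\mathbf x_t,\mathbf u^*\rangle$ has conditional mean zero, where $\mathbf u^*$ is the true parameter. Since $\mathbf x_t$ depends on the next state, least squares is biased. We instead maintain a matrix through an update of the form
$$\mathbf M\leftarrow\mathbf M(\mathbf I+\eta\,\mathbf u_t\mathbf x_t^\top),$$
where $\mathbf u_t$ is the hypothesis used at step $t$. The vector $\mathbf M\mathbf u^*$ is then a martingale, so $\{\mathbf u:\|\mathbf M\mathbf u\|_2\le1\}$ can serve as a confidence set. Each update also multiplies $\det\mathbf M$ by exactly $1+\eta\langle\mathbf x_t,\mathbf u_t\rangle$, and $\langle\mathbf x_t,\mathbf u_t\rangle$ is the temporal-difference error of $\mathbf u_t$. Bounding the determinant thus bounds the sum of these errors, even if no hypothesis is used twice.

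Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the results, and Section 6 the key lemmas. Section 7 lists what remains open. Complete proofs are in the appendices.

**Notation.** Vectors and matrices are boldface. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\widetilde O$ also hides powers of logarithms of $d$, $H$, $1/\epsilon$, $\log(1/\delta)$, the parameter norm bound and, in regret bounds, $T$.

## 2. Related Work

### 2.1. Discounted MDPs and Uniform-PAC Guarantees

The tabular sample complexity of exploration was studied by Kakade (2003), Lattimore & Hutter (2012) and Dong et al. (2019), among others. For discounted linear kernel MDPs, Zhou et al. (2021b) proved a regret lower bound of order $dH^{3/2}\sqrt T$. Zhou et al. (2021a) matched it up to logarithmic and lower-order terms. These regret bounds do not bound the number of mistakes.

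He et al. (2021) and Wu et al. (2023) proved episodic uniform-PAC bounds with function approximation by keeping separate statistics for each accuracy level. Chen et al. (2022) carried this idea to the discounted setting, and theirs is the closest result for our performance measure. We use levels too.

### 2.2. Linear Value Functions

The closest result for our main model is that of Du et al. (2021). They introduced linear $Q^*/V^*$ and proved a polynomial episodic PAC bound at a fixed accuracy. Foster et al. (2023) obtained episodic regret bounds for bilinear classes, at rates slower than $\sqrt T$ in the absence of completeness. Kane et al. (2022) showed that the episodic problem has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.

Other episodic work assumes Bellman completeness (Zanette et al., 2020; Mhammedi et al., 2026) or linearity of the action values of every policy (Weisz et al., 2023; Mhammedi, 2024; Ke et al., 2026). We make neither assumption.

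### 2.3. Sources of the Techniques

Instrumental variables for temporal-difference learning go back to Bradtke & Barto (1996). Determinant potentials are standard for linear bandits (Abbasi-Yadkori et al., 2011), and our multiplicative update resembles the rescaling step of Dunagan & Vempala (2008).

We also use extended value iteration (Jaksch et al., 2010), paired upper and lower value bounds (Dann et al., 2019), the total-variance argument (Lattimore & Hutter, 2012), replanning at geometric times (Xu et al., 2022), and regret weighted by time-selection rules (Blum & Mansour, 2007). The lower bound adapts the two-state construction of Zhou et al. (2021b).

## 3. Preliminaries

An MDP $(\mathcal S,\mathcal A,\gamma,r,\mathbb P)$ has a countable state space $\mathcal S$, a finite action set $\mathcal A$, a discount $\gamma\in(0,1)$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $\mathbb P$. Let $\mathbb PV(s,a)=\sum_{s'}\mathbb P(s'|s,a)V(s')$. The optimal value functions take values in $[0,H]$ and satisfy
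$$Q^*=r+\gamma\mathbb PV^*,\qquad V^*(s)=\max_aQ^*(s,a).$$
Put $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$.

The agent, which may randomize, generates one trajectory $s_1,a_1,s_2,\ldots$ from an arbitrary $s_1$. Write $r_t=r(s_t,a_t)$, $\mathrm{gap}_t=\mathrm{gap}(s_t,a_t)$ and $\mathcal H_t=\sigma(s_1,a_1,\ldots,s_t)$. The suboptimality at time $t$ is
$$\Delta_t=V^*(s_t)-\mathbb E\Big[\sum_{k\ge0}\gamma^kr_{t+k}\,\Big|\,\mathcal H_t\Big]=\mathbb E\Big[\sum_{k\ge0}\gamma^k\mathrm{gap}_{t+k}\,\Big|\,\mathcal H_t\Big].\tag{3.1}$$
The second equality follows by substituting $r=V^*-\mathrm{gap}-\gamma\mathbb PV^*$ and telescoping. We have $0\le\Delta_t\le H$. Define
$$N_\epsilon=\#\{t\ge1:\Delta_t>\epsilon\},\qquad\mathrm{Regret}(T)=\sum_{t\le T}\Delta_t.$$

**Definition 3.1 (Uniform-PAC; Dann et al., 2017; Chen et al., 2022).** An algorithm given $\delta$ is uniform-PAC with sample complexity $\Gamma$ if, with probability at least $1-\delta$, the inequality $N_\epsilon\le\Gamma(\epsilon,\delta)$ holds for all $\epsilon>0$.

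**Definition 3.2 (Linear $Q^*/V^*$; Du et al., 2021).** The agent knows $B\ge1$ and maps $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and $\boldsymbol\psi:\mathcal S\to\mathbb R^d$ with values in the unit ball. There are unknown $\boldsymbol\theta^*,\mathbf w^*$ of norm at most $B$ such that, for all $s$ and $a$,
$$Q^*(s,a)=\langle\boldsymbol\phi(s,a),\boldsymbol\theta^*\rangle,\qquad V^*(s)=\langle\boldsymbol\psi(s),\mathbf w^*\rangle.$$

**Definition 3.3 (Linear kernel MDP; Zhou et al., 2021b).** The agent knows a map $\boldsymbol\phi(s'|s,a)\in\mathbb R^d$, and $\mathbb P(s'|s,a)=\langle\boldsymbol\phi(s'|s,a),\boldsymbol\theta^*\rangle$ for an unknown $\boldsymbol\theta^*$ with $\|\boldsymbol\theta^*\|\le\sqrt d$. For each $V:\mathcal S\to[0,1]$, the vector $\boldsymbol\phi_V(s,a)=\sum_{s'}\boldsymbol\phi(s'|s,a)V(s')$ has norm at most $\sqrt d$. In this model we set $B=1$.

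**Remark 3.4.** Definition 3.2 allows states with identical features to have entirely different transition laws. For example, it covers any known aggregation of states that preserves $Q^*$. As in Du et al. (2021), the features must be known and valid at all states. If linearity holds only at reachable states, exponential lower bounds apply (Weisz et al., 2022).

## 4. Proposed Algorithms

UPAC-IV (Algorithm 1) acts optimistically with respect to one confidence set. That set is the intersection of the constraints produced by a family of tests (Algorithm 2). Throughout,
$$R=4B\sqrt d\,H^2,\qquad\alpha=1-\frac1{4H},\qquad\kappa=\frac1{400H^2}.$$

**Algorithm 1** Uniform-PAC learning with instrumental variables (UPAC-IV)

> For every test, set $\mathbf M_1=\mathbf I/(2R)$, $\omega_0=0$ and $J_0=0$. For $t=1,2,\ldots$:
>
> 1. Let $\mathcal C_t=\{\mathbf u\in\mathcal U:\|\mathbf M_t\mathbf u\|\le1\text{ for every test}\}$.
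> 2. If $t=1$, or otherwise with probability $1-\alpha$, *refresh*: compute the bracket $(\pi,U,L,\mathbf u^\pm,\mathbf x^\pm)$ of $\mathcal C_t$, using $\mathcal U$ if $\mathcal C_t$ is empty. Without a refresh, keep the previous bracket.
> 3. Play $a_t=\pi(s_t)$. Draw a sign, which is $+$ with probability $2/3$. Observe $s_{t+1}$.
> 4. If the sign is $+$, set $\mathbf u_t=\mathbf u^+(s_t)$ and $\mathbf x_t=\mathbf x^+(s_t,s_{t+1})$. Otherwise set $\mathbf u_t=\mathbf u^-(s_t)$ and $\mathbf x_t=-\mathbf x^-(s_t,s_{t+1})$.
> 5. Set $\sigma_t=\max\{|U(s_t)-r_t-\gamma L(s_{t+1})|,\ |L(s_t)-r_t-\gamma U(s_{t+1})|\}$.
> 6. Run Algorithm 2 for every test.

**Algorithm 2** Step $t$ of the test $(l,g)$

> 1. Set $\omega_t=\min\{1,\ \alpha\omega_{t-1}+g(s_t,a_t)\}$, $\ b_t=\eta_l\omega_t\sigma_t$, $\ J_t=J_{t-1}+b_t^2$ and $\mathbf y_t=\mathbf M_t\mathbf u_t$.
> 2. If $J_{t-1}>1/32$, the test is *retired*: $\mathbf M_{t+1}=\mathbf M_t$.
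> 3. Otherwise, if $\|\mathbf y_t\|>2$, the step is *skipped*: $\mathbf M_{t+1}=\mathbf M_t$.
> 4. Otherwise the step is an *update*: with $\rho_t=4\beta_lb_t^2$,
> $$\mathbf M_{t+1}=(\mathbf I-\rho_t\mathbf y_t\mathbf y_t^\top)\mathbf M_t+\eta_l\omega_t\,\mathbf y_t\mathbf x_t^\top.\tag{4.1}$$

All coins are independent, and ties are broken by a fixed rule.

### 4.1. Planning (Lines 1 and 2 of Algorithm 1)

Each model has a known compact set $\mathcal U\subset\mathbb R^D$ of hypotheses, with $D\le2d+1$, that contains the true parameter $\mathbf u^*$. The *bracket* of a nonempty compact set $\mathcal C\subseteq\mathcal U$ consists of a policy $\pi$, functions $U,L:\mathcal S\to[0,H]$, hypotheses $\mathbf u^\pm(s)\in\mathcal C$, and vectors $\mathbf x^\pm(s,s')\in\mathbb R^D$.

**Linear $Q^*/V^*$.** For $\mathbf u=(\boldsymbol\theta,\mathbf w,1)$, let $Q_{\mathbf u}=\langle\boldsymbol\phi,\boldsymbol\theta\rangle$ and $V_{\mathbf u}=\langle\boldsymbol\psi,\mathbf w\rangle$. The set $\mathcal U$ consists of those $\mathbf u$ with $\|\boldsymbol\theta\|,\|\mathbf w\|\le B$ for which $0\le Q_{\mathbf u}\le H$ and $V_{\mathbf u}=\max_aQ_{\mathbf u}(\cdot,a)$ everywhere.

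Let $\mathbf u^+(s)$ attain $U(s)=\max_{\mathbf u\in\mathcal C}V_{\mathbf u}(s)$, and let $\pi(s)$ be greedy for $Q_{\mathbf u^+(s)}$. Let $\mathbf u^-(s)$ attain $L(s)=\min_{\mathbf u\in\mathcal C}Q_{\mathbf u}(s,\pi(s))$. Set
$$\mathbf x^+(s,s')=\mathbf x^-(s,s')=\big(\boldsymbol\phi(s,\pi(s)),\ -\gamma\boldsymbol\psi(s'),\ -r(s,\pi(s))\big).$$

**Linear kernel.** The set $\mathcal U$ consists of those $\mathbf u=(\boldsymbol\theta,1)$ with $\|\boldsymbol\theta\|\le\sqrt d$ for which $\mathbb P_{\mathbf u}=\langle\boldsymbol\phi,\boldsymbol\theta\rangle$ is a transition kernel. Let $Q_{\mathbf u},V_{\mathbf u}$ be the optimal value functions under $\mathbb P_{\mathbf u}$. Define $U$ and then $L$ as the fixed points of the contractions
$$U(s)=\max_{a,\ \mathbf u\in\mathcal C}(r+\gamma\mathbb P_{\mathbf u}U)(s,a),\qquad L(s)=\min_{\mathbf u\in\mathcal C}(r+\gamma\mathbb P_{\mathbf u}L)(s,\pi(s)).$$
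Here $(\pi(s),\mathbf u^+(s))$ attains the maximum and $\mathbf u^-(s)$ attains the minimum. Set
$$\mathbf x^+(s,s')=\gamma\big(\boldsymbol\phi_U(s,\pi(s)),-U(s')\big),\qquad\mathbf x^-(s,s')=\gamma\big(\boldsymbol\phi_L(s,\pi(s)),-L(s')\big).$$

In both models let $\mathrm{gap}_{\mathbf u}=V_{\mathbf u}-Q_{\mathbf u}\in[0,H]$. The upper bound uses the models only through the next lemma.

**Lemma 4.1.** Fix a bracket of $\mathcal C$ and states $s,s'$. Abbreviate $r=r(s,\pi(s))$ and $\mathbf x^\pm=\mathbf x^\pm(s,s')$.

(a) For all $\mathbf u,\mathbf v\in\mathcal U$, we have $\|\mathbf u\|\le R$, $\|\mathbf x^\pm\|\le R$, $|\langle\mathbf x^\pm,\mathbf u\rangle|\le H$ and $\|\mathrm{gap}_{\mathbf u}-\mathrm{gap}_{\mathbf v}\|_\infty\le R\|\mathbf u-\mathbf v\|$.

(b) If $s'\sim\mathbb P(\cdot|s,\pi(s))$, then $\langle\mathbf x^\pm,\mathbf u^*\rangle$ has mean zero.

(c) We have $\langle\mathbf x^+,\mathbf u^+(s)\rangle\ge U(s)-r-\gamma U(s')$ and $\langle\mathbf x^-,\mathbf u^-(s)\rangle\le L(s)-r-\gamma L(s')$.

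(d) If $\mathbf u^*\in\mathcal C$, then $L(s)\le Q^*(s,\pi(s))\le V^*(s)\le U(s)$, and
$$\langle\mathbf x^\pm,\mathbf u^*\rangle\in\big[L(s)-r-\gamma U(s'),\ U(s)-r-\gamma L(s')\big].$$

In particular, $\sigma_t$ bounds the noise $|\langle\mathbf x_t,\mathbf u^*\rangle|$ whenever the bracket comes from a set containing $\mathbf u^*$. We always have $\sigma_t\le H$.

### 4.2. The Tests (Algorithm 2)

For each level $l\ge1$, let $\zeta_l=2^{-l}$. Fix a $(\zeta_l/R)$-net inside $\mathcal U$ with at most $(3R^2/\zeta_l)^D$ points. Each net point $\mathbf v$ defines a function
$$g=(\mathrm{gap}_{\mathbf v}-\zeta_l)\,\mathbb 1\{\mathrm{gap}_{\mathbf v}\ge2\zeta_l\},$$
which takes values in $\{0\}\cup[\zeta_l,H]$. Let $\mathcal G_l$ be the set of these functions. There is one test for each $l\ge1$ and $g\in\mathcal G_l$, with parameters
$$\beta_l=C_0\Big(D\log\frac{2RD}{\zeta_l}+\log\frac1\delta\Big),\qquad\eta_l=\frac{\kappa}{120\beta_l}=\frac1{48000\,\beta_lH^2}.\tag{4.2}$$
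Here $C_0$ is a sufficiently large absolute constant.

The function $g$ is a guess of the true gaps, and the weight $\omega_t$ is large when that guess says recent actions were poor. Every test is valid whether or not its guess is right. The analysis follows only a test whose guess is nearly right.

Because each level has $e^{\widetilde O(d)}$ tests, each test needs a very small failure probability. The factor $\mathbf I-\rho_t\mathbf y_t\mathbf y_t^\top$ in (4.1) provides this without costing another factor of $d$. It damps the direction in which noise has just entered.

Since $\rho_t\le4\beta_l\eta_l^2H^2\le1/8$, this factor has norm at most one at every update. Hence, at every step and for all $\mathbf u\in\mathcal U$,
$$\|\mathbf M_{t+1}\mathbf u\|\le\|\mathbf M_t\mathbf u\|+2\eta_lH\omega_t,\qquad\|\mathbf M_{t+1}\|\le\|\mathbf M_t\|+2\eta_lR\omega_t.\tag{4.3}$$
So level $l$ excludes nothing before time $1/(4\eta_lH)$, and only finitely many tests matter at any given time.

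### 4.3. Random Refreshing (Line 2 of Algorithm 1)

When the confidence set changes, the optimistic value of the current state can drop. Controlling these drops is the source of the $H^6$ term in Chen et al. (2022). We change the bracket with probability $1/(4H)$ per step. The expected drop is then at most that fraction of the current overestimate, and the discount absorbs it. This remains true however many tests there are.

## 5. Main Results

**Theorem 5.1.** Suppose the MDP satisfies Definition 3.2 or Definition 3.3, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon\in(0,H]$,
$$N_\epsilon=O\bigg(\frac{d\iota\,\big(d\iota+\log(1/\delta)\big)}{(1-\gamma)^3\,\epsilon\min\{\epsilon,1\}}\bigg),\qquad\text{where }\iota=\log\frac{2dBH^2\log(e/\delta)}{\epsilon}.$$
On the same event, $\#\{t:\mathrm{gap}_t>\epsilon\}$ obeys this bound with $(1-\gamma)^2$ in place of $(1-\gamma)^3$.

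**Remark 5.2.** The bounds count over the whole infinite trajectory and involve neither $|\mathcal S|$ nor $|\mathcal A|$. If the positive gaps are bounded away from zero, then with probability at least $1-\delta$ the agent takes only finitely many suboptimal actions. It does not need to know the smallest gap.

**Corollary 5.3.** On the event of Theorem 5.1, for all $T\ge1$,
$$\mathrm{Regret}(T)=\widetilde O\bigg(\sqrt{\frac{d(d+\log(1/\delta))\,T}{(1-\gamma)^3}}+\frac{d(d+\log(1/\delta))}{(1-\gamma)^3}\bigg).$$

**Theorem 5.4.** Let $d\ge3$ and $\gamma\ge1/2$. There is a family of MDPs with two states, $2^{d-2}$ actions and common features that satisfies both Definition 3.2, with $B=3H$, and Definition 3.3. For an absolute constant $c>0$ and every algorithm, the following hold.

(a) For each $\epsilon\in(0,H/512]$, some member of the family has $N_\epsilon\ge c\,d^2H^3/\epsilon^2$ with probability at least $1/32$.

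(b) For each $T\ge6d^2H$, some member of the family has $\mathbb E\,\mathrm{Regret}(T)\ge c\,dH^{3/2}\sqrt T$.

**Remark 5.5.** Let $d\ge3$, $\gamma\ge1/2$, $\epsilon\le1/256$, and fix $\delta<1/32$. In both models (with $B\ge3H$ in Definition 3.2), the minimax sample complexity is $d^2/((1-\gamma)^3\epsilon^2)$ up to logarithmic factors. The lower bound also applies to algorithms that are told $\epsilon$. We do not claim optimality for $\epsilon>1$.

## 6. Proof Sketch of the Main Results

The first lemma says that no test ever rejects the truth.

**Lemma 6.1.** The event $\mathcal E=\{\mathbf u^*\in\mathcal C_t\text{ for all }t\}$ has probability at least $1-\delta/2$.

Now fix a level and drop the index $l$. By Lemma 4.1(a), the net point nearest to $\mathbf u^*$ gives a function $g$ with
$$g\le\mathrm{gap}\le g+3\zeta.\tag{6.1}$$
We call its test the *reference test* of the level. It depends on the MDP but not on the trajectory. For this test, write $g_t=g(s_t,a_t)$ and
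$$S_T=\sum_{t\le T}\omega_tg_t,\qquad W_T=\sum_{t\le T}\omega_t^2\sigma_t^2.$$
Let $U_t,L_t$ be the functions of the bracket used at step $t$. Define
$$e_t=\begin{cases}U_t(s_t)-r_t-\gamma U_t(s_{t+1})&\text{if the sign is }+,\\-\big(L_t(s_t)-r_t-\gamma L_t(s_{t+1})\big)&\text{otherwise.}\end{cases}$$
Lemma 4.1(c) gives $\langle\mathbf x_t,\mathbf u_t\rangle\ge e_t$.

**Lemma 6.2.** On $\mathcal E$, for all $T$,
$$3\sum_{\substack{t\le T\\t\text{ an update}}}\omega_te_t\le\frac{3D}\eta\log\Big(1+\frac{R^2S_T}{\zeta^2}\Big)+\frac\kappa2W_T.$$

This is the determinant argument. The logarithm contains $S_T$ and not $T$, which is why the final bound is finite over an infinite trajectory.

**Lemma 6.3.** On $\mathcal E$, outside an event of probability at most $e^{-\beta}$, the number of skipped steps up to any time $T$ is at most $8H(e^{-\beta}S_T/\zeta^2+\beta)$.

A skip requires an unusually long wait for a refresh, so few errors escape Lemma 6.2.

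**Lemma 6.4.** On $\mathcal E$, outside an event of probability at most $e^{-\beta}$, for all $T$,
$$3\sum_{t\le T}\omega_te_t\ge\frac34S_T+\kappa W_T-6403H^2\beta.$$

Thus the recorded errors pay for the true gaps and also for the accumulated noise.

*Proof sketch of Theorem 5.1.* Lemmas 6.2 to 6.4 bound the same sum from above and below. Together they give $S_\infty=\widetilde O(d\beta H^2)$ and show that the reference test never retires. The weight $\omega_t$ is a clipped discounted sum of recent gaps. Consequently $HS_\infty$ controls the sum over $t$ of $\Delta_t\min\{\Delta_t,1\}$, restricted to steps where $\Delta_t$ exceeds a multiple of $H\zeta$. Taking $\zeta$ of order $\epsilon/H$ bounds $N_\epsilon$. Appendix A gives the details.

## 7. Conclusions

When $Q^*$ and $V^*$ are linear in globally known features, uniform-PAC learning is possible on a single trajectory. At small $\epsilon$, its minimax cost equals that of linear kernel MDPs up to logarithmic factors. The sharp rate for $1<\epsilon\le H$ remains open, as does the effect of approximate linearity. For linear kernel MDPs, one would also like to attain this rate without an exponential family of tests.

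## A. Proof of the Main Results

### A.1. Proof of Theorem 5.1

Fix a level. We work on $\mathcal E$ and outside the exceptional events of Lemmas 6.3 and 6.4.

**Part I: Bounding $S_\infty$.** Suppose $J_{T-1}\le1/32$, so that every step up to $T$ is an update or a skip. Since $|e_t|\le H$, a skipped step contributes at most $3H$ to $3\sum_t\omega_te_t$. Lemmas 6.2 to 6.4 give
$$\frac34S_T+\kappa W_T-6403H^2\beta\le\frac{3D}\eta\log\Big(1+\frac{R^2S_T}{\zeta^2}\Big)+\frac\kappa2W_T+24H^2\Big(\frac{e^{-\beta}S_T}{\zeta^2}+\beta\Big).$$
By (4.2), $24H^2e^{-\beta}/\zeta^2\le1/4$ and $2\cdot6427H^2\beta\le1/\eta$. Therefore
$$S_T+\kappa W_T\le\frac D\eta\Big(6\log\Big(1+\frac{R^2S_T}{\zeta^2}\Big)+1\Big).$$

Let $x=\eta S_T/D$ and $K=R^2D/(\eta\zeta^2)\ge1$. Then
$$6\log(1+Kx)+1\le6\log K+6\log(1+x)+1\le6\log K+x/2+11.$$
With $\Lambda=12\log K+22$, we conclude that
$$S_T\le D\Lambda/\eta,\qquad\kappa W_T\le D\Lambda/\eta.\tag{A.1}$$

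Next, $D\Lambda=12D\log\beta+O(D\log(2RD/\zeta))$ and $12D\log\beta\le12D\log(12D)+\beta$. So $D\Lambda\le2\beta$ once $C_0$ is large enough. By (A.1),
$$J_T=\eta^2W_T\le\frac{D\Lambda}{120\beta}<\frac1{32}.$$
By induction on $T$, the reference test never retires and (A.1) holds for all $T$. Hence
$$S_\infty\le48000\,H^2D\beta\Lambda.\tag{A.2}$$

**Part II: Passing to suboptimality.** Let
$$n=\lceil H\log(H/\zeta)\rceil,\qquad f_t=\sum_{k<n}\gamma^kg_{t+k},\qquad\Psi(x)=\int_0^x\min\{1,y\}\,dy.$$
Since $\gamma^nH^2\le\zeta H$, equations (3.1) and (6.1) give
$$\Delta_t\le\mathbb E[f_t|\mathcal H_t]+4\zeta H.\tag{A.3}$$

Add the terms of $f_t$ one at a time. The derivative $\Psi'$ is nondecreasing, so Lemma C.2(c) gives
$$\Psi(f_t)\le\sum_{k<n}\gamma^kg_{t+k}\min\Big\{1,\sum_{j\le k}g_{t+j}\Big\}\le\sum_{k<n}(\gamma/\alpha)^k\omega_{t+k}g_{t+k}.$$
As $1-\gamma/\alpha\ge3/(4H)$, we obtain $\sum_t\Psi(f_t)\le\frac43HS_\infty$.

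The variable $\Psi(f_t)$ lies in $[0,H^2]$ and is $\mathcal H_{t+n}$-measurable. Apply Lemma C.1(c) to each residue class of $t$ modulo $n$. Outside an event of probability at most $ne^{-\beta}$,
$$\sum_t\mathbb E[\Psi(f_t)|\mathcal H_t]\le\frac83HS_\infty+2nH^2\beta=O(H^3D\beta\Lambda).\tag{A.4}$$

**Part III: All accuracies at once.** The exceptional events of all levels have total probability at most $\sum_l(n_l+2)e^{-\beta_l}$. By (4.2), this is at most $\delta/2$. With Lemma 6.1, it follows that (A.2) and (A.4) hold at every level with probability at least $1-\delta$.

Given $\epsilon\in(0,H]$, take the level with $\epsilon/(16H)<\zeta\le\epsilon/(8H)$. At this level $\Lambda=O(\iota)$ and $\beta=O(d\iota+\log(1/\delta))$. If $\Delta_t>\epsilon$, then (A.3) and Jensen's inequality give
$$\mathbb E[\Psi(f_t)|\mathcal H_t]\ge\Psi(\epsilon/2)\ge\epsilon\min\{\epsilon,1\}/8.$$
Comparing with (A.4) proves the bound on $N_\epsilon$.

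If $\mathrm{gap}_t>\epsilon$, then $g_t\ge\epsilon/2$ by (6.1), so $\omega_tg_t\ge\epsilon\min\{\epsilon,1\}/4$. Comparing with (A.2) proves the second claim. ∎

### A.2. Proof of Corollary 5.3

The quantity $\iota$ decreases in $\epsilon$. Hence there is $A=\widetilde O(d(d+\log(1/\delta))H^3)$ such that $N_\epsilon\le A/(\epsilon\min\{\epsilon,1\})$ for all $\epsilon\in[1/T,H]$. Then
$$\mathrm{Regret}(T)\le\int_0^H\min\{T,N_\epsilon\}\,d\epsilon\le1+\int_0^1\min\{T,A/\epsilon^2\}\,d\epsilon+\int_1^H\frac A\epsilon\,d\epsilon\le1+2\sqrt{AT}+A\log H.\qquad∎$$

### A.3. Proof of Theorem 5.4

**The family.** Let $k=d-2$, $\mathcal S=\{0,1\}$, $\mathcal A=\{\pm1\}^k$ and $r(s,\mathbf a)=s$. The parameters are $\boldsymbol\mu\in\{\pm1\}^k$ and $\chi\in(0,1/16]$. At each step the state is kept with probability $\gamma$. Otherwise it is redrawn from the Bernoulli distribution with mean $\frac12(1+\chi\langle\mathbf a,\boldsymbol\mu\rangle/k)$.

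Under the policy that always plays $\boldsymbol\mu$, the two state values differ by $1/(1-\gamma^2)>0$. This policy is greedy for its own value function, so it is optimal. In both states,
$$\mathrm{gap}(s,\mathbf a)=\frac{\gamma\chi}{1+\gamma}\cdot\frac{\#\{i:a_i\ne\mu_i\}}k,\qquad\text{where }\frac13\le\frac\gamma{1+\gamma}\le\frac12.\tag{A.5}$$

Thus $Q^*$ and $V^*$ are linear in $(1,s,\mathbf a/\sqrt k)/\sqrt3$ and $(1,s,\mathbf 0)/\sqrt3$, with parameters of norm at most $3H$. Definition 3.3 holds with
$$\boldsymbol\phi(s'|s,\mathbf a)=\Big(\gamma\mathbb 1\{s'=s\},\ \frac1{2H},\ \frac{(2s'-1)\mathbf a}{2Hk}\Big),\qquad\boldsymbol\theta^*=(1,1,\chi\boldsymbol\mu).$$

**Information bound.** Draw $\boldsymbol\mu$ uniformly and let $n=\lfloor k^2H/(48\chi^2)\rfloor$, which is at least $4H$. Flipping one coordinate of $\boldsymbol\mu$ changes the Bernoulli mean by $\chi/k$, and that mean lies in $[1/4,3/4]$. By convexity, the KL divergence per transition is at most $6\chi^2/(k^2H)$.

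Over $n$ steps the divergence is at most $1/8$, so Pinsker's inequality bounds the total variation distance by $1/4$. For $t\le n$, each coordinate of the action is therefore wrong with probability at least $3/8$. By (A.5), $\mathbb E\,\mathrm{gap}_t\ge\chi/8$ for these $t$. Keeping the first $\lceil H\rceil$ terms of (3.1) gives
$$\mathbb E\Delta_t\ge\chi H/16\qquad\text{for all }t\le\lceil n/2\rceil.\tag{A.6}$$
Also, (A.5) gives $\Delta_t\le\chi H/2$ always.

**Part (a).** Take $\chi=32\epsilon/H$. For $t\le\lceil n/2\rceil$, we have $\mathbb E\Delta_t\ge2\epsilon$ and $\Delta_t\le16\epsilon$, so $\Pr(\Delta_t>\epsilon)\ge1/16$. The fraction of these steps with $\Delta_t>\epsilon$ has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32$. The same holds for some fixed $\boldsymbol\mu$, and $n=\Omega(d^2H^3/\epsilon^2)$.

**Part (b).** Take $\chi=k\sqrt{H/(48T)}\le1/16$, so that $n=T$. Summing (A.6) gives expected regret at least $T\chi H/32=\Omega(dH^{3/2}\sqrt T)$ on average over $\boldsymbol\mu$, and hence for some $\boldsymbol\mu$. ∎

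## B. Proof of Lemmas in Sections 4 and 6

Let $\mathcal F_t$ contain everything up to and including the refresh decision and the action at step $t$. It does not contain the sign of step $t$ or the state $s_{t+1}$. Write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on $\mathcal F_t$.

### B.1. Proof of Lemma 4.1

**Linear $Q^*/V^*$.** For every $\mathbf u\in\mathcal U$,
$$\langle\mathbf x^\pm,\mathbf u\rangle=Q_{\mathbf u}(s,\pi(s))-r-\gamma V_{\mathbf u}(s').$$
This is a difference of two numbers in $[0,H]$. The remaining claims in (a) follow from $\|\mathbf u\|\le2B$, $\|\mathbf x^\pm\|\le\sqrt3$, and the fact that $\mathrm{gap}_{\mathbf u}$ is $\sqrt2$-Lipschitz in $\mathbf u$. Part (b) is the Bellman equation.

Every $\mathbf u\in\mathcal C$ satisfies, at every state $z$,
$$L(z)\le Q_{\mathbf u}(z,\pi(z))\le V_{\mathbf u}(z)\le U(z).$$
Moreover, $Q_{\mathbf u^+(s)}(s,\pi(s))=U(s)$ and $Q_{\mathbf u^-(s)}(s,\pi(s))=L(s)$. Applying the chain at $s'$ to $\mathbf u^\pm(s)$ gives (c). Applying it at $s$ and $s'$ to $\mathbf u^*$ gives (d).

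**Linear kernel.** Here
$$\langle\mathbf x^+,\mathbf u\rangle=\gamma\big(\mathbb P_{\mathbf u}U(s,\pi(s))-U(s')\big),$$
and the same identity holds for $\mathbf x^-$ with $L$ in place of $U$. This gives the bound $H$ in (a), part (b), and part (c) with equality. The norms of $\mathbf u$ and $\mathbf x^\pm$ are at most $H\sqrt{d+1}\le R$. Subtracting Bellman equations gives
$$\|Q_{\mathbf u}-Q_{\mathbf v}\|_\infty\le\gamma\|Q_{\mathbf u}-Q_{\mathbf v}\|_\infty+\sqrt d\,H\|\mathbf u-\mathbf v\|.$$
So $\mathrm{gap}_{\mathbf u}$ is $2\sqrt dH^2$-Lipschitz in $\mathbf u$.

If $\mathbf u^*\in\mathcal C$, monotonicity of the defining operators gives $L\le V^*\le U$. At $(s,\pi(s))$ we then have
$$L(s)\le r+\gamma\mathbb PL\le Q^*\le r+\gamma\mathbb PU\le U(s).$$
Together with $L(s')\le U(s')$, this proves (d). ∎

### B.2. Proof of Lemma 6.1

Let $\tau$ be the first $t$ with $\mathbf u^*\notin\mathcal C_t$. Fix any test and put
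$$\mathbf m_t=\mathbf M_t\mathbf u^*,\qquad c_t=\langle\mathbf y_t,\mathbf m_t\rangle,\qquad z_t=\eta\omega_t\langle\mathbf x_t,\mathbf u^*\rangle.$$
Consider an update at a time $t<\tau$. Then $|c_t|\le2$, and Lemma 4.1(d) gives $|z_t|\le b_t\le\eta H$. By (4.1), $\mathbf m_{t+1}=\mathbf m_t+(z_t-\rho_tc_t)\mathbf y_t$. Using $\|\mathbf y_t\|\le2$ and $\rho_t\le1/8$,
$$\|\mathbf m_{t+1}\|^2-\|\mathbf m_t\|^2\le2c_tz_t-2\rho_tc_t^2+8z_t^2+8\rho_t^2c_t^2\le2c_tz_t-\rho_tc_t^2+8b_t^2.$$

Let $X_t=2\beta c_tz_t$ at such steps, and $X_t=0$ at all other steps. Then $|X_t|\le4\beta\eta H\le1/2$. At an update before $\tau$ we also have $X_t^2\le\beta\rho_tc_t^2$, so
$$\beta(2c_tz_t-\rho_tc_t^2)\le X_t-X_t^2\le\log(1+X_t).$$
The retirement rule ensures that $\sum b_t^2\le1/32+(\eta H)^2\le1/16$, where the sum runs over all updates. Since $\|\mathbf m_1\|\le1/2$, on $\{\tau<\infty\}$ we get
$$\|\mathbf m_\tau\|^2\le\frac34+\frac1\beta\log\prod_{t<\tau}(1+X_t).$$

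If $\tau<\infty$, some test has $\|\mathbf m_\tau\|>1$, and its product exceeds $e^{\beta/4}$. Now $\mathcal F_t$ and the sign determine $c_t$, $\omega_t$, and whether step $t$ is an update before $\tau$. By Lemma 4.1(b), the product is a nonnegative martingale starting at one. Lemma C.1(a) and (4.2) give
$$\Pr(\tau<\infty)\le\sum_{l\ge1}(3R^2/\zeta_l)^De^{-\beta_l/4}\le\delta/2.\qquad∎$$

### B.3. Proof of Lemma 6.2

Since $\mathbf y_t=\mathbf M_t\mathbf u_t$, the update (4.1) can be written as
$$\mathbf M_{t+1}=\mathbf M_t\Big(\mathbf I+\mathbf u_t\big(\eta\omega_t\mathbf x_t-\rho_t\mathbf M_t^\top\mathbf y_t\big)^\top\Big).$$
It therefore multiplies the determinant by
$$1+\eta\omega_t\langle\mathbf x_t,\mathbf u_t\rangle-\rho_t\|\mathbf y_t\|^2\ge1+v_t,\qquad\text{where }v_t=\eta\omega_te_t-16\beta b_t^2.$$

On $\mathcal E$ we have $L_t\le U_t$, and hence $|e_t|\le\sigma_t$. Also $16\beta b_t\le1$. Thus $|v_t|\le2b_t\le1/2$, and
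$$\log(1+v_t)\ge v_t-v_t^2\ge\eta\omega_te_t-20\beta\eta^2\omega_t^2\sigma_t^2.$$

On the other hand, (4.3) and Lemma C.2(a) give
$$\frac{\det\mathbf M_{T+1}}{\det\mathbf M_1}\le\big(2R\|\mathbf M_{T+1}\|\big)^D\le\Big(1+4R^2\eta\sum_{t\le T}\omega_t\Big)^D\le\Big(1+\frac{R^2S_T}{\zeta^2}\Big)^D.$$
Sum the lower bounds over the updates, multiply by $3/\eta$, and use $60\beta\eta=\kappa/2$. ∎

### B.4. Proof of Lemma 6.3

A *phase* runs from one refresh up to, but not including, the next. Consider a phase starting at $t_0$, and let $t_1$ be its first step with $g_{t_1}>0$. Put $t_1=\infty$ if there is no such step. Let $m=\lceil4H\beta\rceil$.

On $\mathcal E$, each $\mathbf u_t$ used in the phase lies in $\mathcal C_{t_0}$. Before $t_1$ the weights decay by the factor $\alpha$, so within the phase they sum to at most $4H$. For a step $t<t_1+m$ of the phase, (4.3) gives
$$\|\mathbf y_t\|\le1+2\eta H(4H+m)\le1+18\eta\beta H^2\le2.$$
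Such a step is not skipped.

Enumerate the phases with $t_1<\infty$. Let $G_i$ be the number of steps of the $i$-th such phase from $t_1$ onward. That phase contains at most $X_i=(G_i-m)_+$ skips. Set $X_i=0$ if there is no $i$-th such phase.

Given $\mathcal F_{t_1}$, which determines the earlier $G$'s, we have $\Pr(G_i>j)=\alpha^j$. With $p=1-\alpha$,
$$\mathbb E[e^{pG_i/2}\,|\,\mathcal F_{t_1}]=\frac p{e^{-p/2}-\alpha}\le2.$$
By memorylessness,
$$\mathbb E[e^{pX_i/2}\,|\,\mathcal F_{t_1}]\le1+\alpha^m\le\exp(e^{-\beta}).$$
Lemma C.1(a) shows that, outside an event of probability at most $e^{-\beta}$,
$$\sum_{i\le j}X_i\le8H(je^{-\beta}+\beta)\qquad\text{for all }j.$$
By Lemma C.2(a), at most $S_T/\zeta^2$ phases have $t_1\le T$. ∎

### B.5. Proof of Lemma 6.4

Call step $t$ *valid* if its bracket comes from a set containing $\mathbf u^*$. Validity is $\mathcal F_t$-measurable, and on $\mathcal E$ all steps are valid. Steps 1 to 3 below concern a valid step.

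**Step 1: The noise.** Define
$$Z_t=(2U_t-L_t-V^*)(s_t),\qquad Z_t'=(2U_t-L_t-V^*)(s_{t+1}),$$
$$\xi_t=Q^*(s_t,a_t)-r_t-\gamma V^*(s_{t+1}),\qquad\mathcal V_t=\omega_t^2\,\mathbb E_t\xi_t^2+H\omega_t(Z_t+\mathbb E_tZ_t').$$
By Lemma 4.1(d), $0\le U_t-L_t\le2U_t-L_t-V^*\le2H$ at every state.

The interval in Lemma 4.1(d) contains $\xi_t$, and its length is at most $(U_t-L_t)(s_t)+(U_t-L_t)(s_{t+1})$. The number $\sigma_t$ is the largest absolute value in this interval. Since $U_t-L_t\le H$, we obtain $\sigma_t^2\le3\xi_t^2+3H(Z_t+Z_t')$. Hence
$$\omega_t^2\,\mathbb E_te_t^2\le\omega_t^2\,\mathbb E_t\sigma_t^2\le3\mathcal V_t.\tag{B.1}$$

Averaging over the sign and the next state gives
$$3\,\mathbb E_te_t=\mathrm{gap}_t+Z_t-\gamma\,\mathbb E_tZ_t'.\tag{B.2}$$
The variable $\gamma V^*(s_{t+1})$ has conditional variance $\mathbb E_t\xi_t^2$ and conditional mean $V^*(s_t)-r_t-\mathrm{gap}_t$. Therefore
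$$\mathbb E_t\big[\gamma^2V^*(s_{t+1})^2\big]\ge\mathbb E_t\xi_t^2+V^*(s_t)^2-2H(1+\mathrm{gap}_t).\tag{B.3}$$

**Step 2: The drift.** Let $\nu=1/(64H^2)$, and let $I_{t+1}$ indicate that there is no refresh at step $t+1$. Define
$$Y_t=3\omega_te_t-\kappa\omega_t^2\sigma_t^2+\alpha^2\omega_tI_{t+1}Z_t'+\nu\omega_t^2\gamma^2V^*(s_{t+1})^2,$$
$$\Phi_t=\alpha\omega_tZ_t+\nu\omega_t^2V^*(s_t)^2\in[0,3H].$$

The refresh coin is independent of $s_{t+1}$, so $\mathbb E_t[I_{t+1}Z_t']=\alpha\,\mathbb E_tZ_t'$. By (B.1), (B.2) and (B.3),
$$\mathbb E_tY_t-\Phi_t\ge\omega_t\mathrm{gap}_t+(1-\alpha)\omega_tZ_t+(\alpha^3-\gamma)\omega_t\mathbb E_tZ_t'-3\kappa\mathcal V_t+\nu\omega_t^2\big(\mathbb E_t\xi_t^2-2H-2H\,\mathrm{gap}_t\big).$$
Both $1-\alpha$ and $\alpha^3-\gamma$ are at least $1/(4H)\ge\nu H$. Consequently
$$\mathbb E_tY_t\ge\Phi_t+\frac{31}{32}\omega_t\mathrm{gap}_t-\frac{\omega_t^2}{32H}+(\nu-3\kappa)\mathcal V_t.\tag{B.4}$$

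**Step 3: The variance.** The conditional standard deviations of the four terms of $Y_t$ are at most
$$3\sqrt{3\mathcal V_t},\qquad\kappa H\sqrt{3\mathcal V_t},\qquad\sqrt{2\mathcal V_t},\qquad2\nu H\sqrt{\mathcal V_t}.$$
The first two use (B.1) and $\sigma_t\le H$. The third uses $0\le Z_t'\le2H$. The fourth uses that $x\mapsto x^2$ is $2H$-Lipschitz on $[0,H]$. Adding them gives $\mathrm{Var}_tY_t\le49\mathcal V_t$. We also have $|Y_t|\le6H$.

**Step 4: Summation.** Apply Lemma C.1(b) with $\lambda=1/(6400H^2)$ to the differences $\mathbb E_tY_t-Y_t$, taken to be zero at invalid steps. Note that $49\lambda\le\nu-3\kappa$. On $\mathcal E$, outside an event of probability at most $e^{-\beta}$, inequality (B.4) yields
$$\sum_{t\le T}Y_t\ge\sum_{t\le T}\Big(\Phi_t+\frac{31}{32}\omega_t\mathrm{gap}_t-\frac{\omega_t^2}{32H}\Big)-6400H^2\beta\qquad\text{for all }T.$$

On $\mathcal E$ we have $I_{t+1}Z_t'\le Z_{t+1}$. Indeed, the two sides are equal without a refresh, and $Z_{t+1}\ge0$ with one. Also $\gamma\omega_t\le\alpha\omega_t\le\omega_{t+1}$. Thus
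$$Y_t\le3\omega_te_t-\kappa\omega_t^2\sigma_t^2+\Phi_{t+1}.$$
The potentials telescope. Using $\mathrm{gap}_t\ge g_t$ and Lemma C.2(b),
$$3\sum_{t\le T}\omega_te_t-\kappa W_T\ge\Big(\frac{31}{32}-\frac18\Big)S_T-3H-6400H^2\beta\ge\frac34S_T-6403H^2\beta.\qquad∎$$

## C. Auxiliary Lemmas

**Lemma C.1.** Let $\beta>0$, and let $X_t$ be $\mathcal F_{t+1}$-measurable for an arbitrary filtration $(\mathcal F_t)$. Each statement below holds with probability at least $1-e^{-\beta}$, for all $T$ simultaneously.

(a) A nonnegative supermartingale that starts at one is at most $e^\beta$ at time $T$.

(b) If $\lambda>0$, $\mathbb E_tX_t=0$ and $\lambda|X_t|\le1$, then $\sum_{t\le T}X_t\le\lambda\sum_{t\le T}\mathbb E_tX_t^2+\beta/\lambda$.

(c) If $X_t\in[0,b]$, then $\sum_{t\le T}\mathbb E_tX_t\le2\sum_{t\le T}X_t+2b\beta$.

*Proof.* Part (a) is Ville's inequality. For (b), the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that $\exp\sum_t(\lambda X_t-\lambda^2\mathbb E_tX_t^2)$ is a supermartingale. For (c), the inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\sum_t(\mathbb E_tX_t/2-X_t)/b$ is a supermartingale. Apply (a) in each case. ∎

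**Lemma C.2.** Let $0<\zeta\le1$ and $g_t\in\{0\}\cup[\zeta,\infty)$. Define $\omega_0=0$, $\omega_t=\min\{1,\alpha\omega_{t-1}+g_t\}$, $S_T=\sum_{t\le T}\omega_tg_t$ and $q_T=\#\{t\le T:g_t>0\}$. Then:

(a) $q_T\le S_T/\zeta^2$ and $\sum_{t\le T}\omega_t\le4Hq_T$.

(b) $\sum_{t\le T}\omega_t^2\le4HS_T$.

(c) $\omega_{t+k}\ge\alpha^k\min\{1,\sum_{j=0}^kg_{t+j}\}$ for all $t\ge1$ and $k\ge0$.

*Proof.* If $g_t>0$, then $\omega_t\ge\zeta$, which gives the first claim of (a). The second follows by summing $\omega_t\le\alpha\omega_{t-1}+\mathbb 1\{g_t>0\}$.

For (b), sum $\omega_tg_t\ge\omega_t^2-\alpha\omega_t\omega_{t-1}$ and use $\sum_{t\le T}\omega_t\omega_{t-1}\le\sum_{t\le T}\omega_t^2$.

For (c), let $G_k=\sum_{j=0}^kg_{t+j}$. The case $k=0$ is immediate. By induction,
$$\omega_{t+k}\ge\min\big\{1,\ \alpha^k\min\{1,G_{k-1}\}+g_{t+k}\big\}\ge\alpha^k\min\{1,G_k\}.\qquad∎$$
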